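\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\bbz{\mathbb Z}
\def\eps{\varepsilon}

\begin{document}

\title{Bounds on level repulsion for the Young diagrams of a stationary random word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(X_n)_{n\ge1}$ be a stationary sequence in an ordered $m$-letter alphabet, and assume that the row lengths of its RSK Young diagrams, centered at $n/m$ and divided by $\sqrt n$, have a non-zero limit in law with sub-Gaussian tails. Without any Markov or mixing assumption, we show that, for small $\eps$, any two consecutive limiting rows are within $\eps$ of each other with probability at least $c\eps^3/\log^2(1/\eps)$. We also construct a binary word attaining this order. For two letters, we deduce that the traceless Gaussian $\beta$-ensemble is such a limit if and only if $\beta\le2$. The GUE limit of binary Markov words is thus extremal: the GOE also occurs, but the GSE does not. For the scalings $n^H$, $0<H<1$, and limits with a finite moment of order $q>1/H$, the optimal bound on the repulsion exponent is shown to be $2(1-H)/(H-1/q)$.
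\end{abstract}

\section{Introduction}

The limit theorems for $LI_n$, the length of the longest weakly increasing subsequence of a random word, keep producing {\it complex} Hermitian matrices. For iid uniform letters, $LI_n$ converges, once centered and scaled, to the largest eigenvalue of the traceless Gaussian Unitary Ensemble (GUE), and the Robinson-Schensted-Knuth (RSK) shape converges to its spectrum (see \cite{TW}, \cite{Jo}, \cite{Ku}). For a symmetric, irreducible and aperiodic binary Markov chain, the same was proved by Chistyakov and G\"otze \cite{ChG}, and then by Houdr\'e and Litherland \cite{HL} through a pathwise formula and an invariance principle. In that case the difference of the two rows, divided by $\sqrt n$, tends to a multiple of a $\chi_3$ variable. Markov chains on larger alphabets lead to other Brownian functionals \cite{HL2}, and Houdr\'e and Kidonakis \cite{HK} recently showed that some of these are not the largest eigenvalue of any centered Gaussian matrix whose size is that of the alphabet.

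For permutations, the orthogonal and symplectic ensembles (GOE and GSE) appear when symmetries are imposed \cite{BR}. Since the argument of \cite{HL} uses the Markov property so lightly, one may ask whether a different dependence between the letters would likewise change the Dyson index $\beta=2$ of its $2\times2$ matrix. The present paper answers this question for all stationary binary words. At the scale $\sqrt n$, the index can be lowered to any value in $(0,2)$, and it can never be raised (Theorem~\ref{thm2}).

The obstruction is a lower bound valid for every finite alphabet (Theorem~\ref{thm1}). If the rows, centered at $n/m$ and divided by $\sqrt n$, have a non-zero sub-Gaussian limit, then each limiting gap is less than $\eps$ with probability at least of order $\eps^3/\log^2(1/\eps)$. For the $\beta$-ensemble this probability is of order $\eps^{1+\beta}$. The logarithm cannot be removed, since some binary word attains the bound up to a constant (Theorem~\ref{thm3}).

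Some control of the tails is indispensable. To see this, concatenate blocks made of $k$ letters $\alpha_1$ followed by $k$ letters $\alpha_2$, the $k$ being iid with $\bbp(k>x)\sim x^{-2}$, and take the stationary version of the resulting word. Up to a tight error, $LI_n-n/2$ is the largest $k$ met so far. Hence $(LI_n-n/2)/\sqrt n$ has the limiting distribution function $e^{-c/x^2}$, which vanishes at the origin faster than any power. We find the exact tradeoff between these two situations. At the scale $\sqrt n$, a limit with a finite moment of order $q>2$ and a gap probability $O(\eps^{1+\beta})$, $\beta>0$, exists when $1/\beta+1/q>1/2$, and does not exist when $1/\beta+1/q<1/2$. The scales $n^H$, $0<H<1$, are treated at the same time.

Our starting point is borrowed from last passage percolation. The quadrangle inequality is standard there, also for several paths \cite{DNV}. Its strictness is tied to the existence of disjoint geodesics, a fact used to compute Hausdorff dimensions for the Airy sheet and the directed landscape in \cite{BGH} and \cite{BaGH}; see also \cite{DP}, where the analog of the gap between the first two rows is studied. What is added here is a quantitative version for every pair of consecutive rows, which can be averaged using stationarity alone. That stationarity and scaling restrict marginal laws goes back at least to \cite{OV}, and that they can determine persistence exponents is seen in \cite{AGP} and \cite{Mo}.

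The examples below are all binary. For $m\ge3$ letters, the lower bound still excludes $\beta>2$ at the scale $\sqrt n$, but we do not know whether the ensembles with $\beta<2$ occur.

\section{Combinatorics}

In this section, $X_1,X_2,\dots$ is a deterministic word in the alphabet $\{\alpha_1<\cdots<\alpha_m\}$, $m\ge2$, and intervals consist of integers. Let $V^r(s,t)$ be the total length of the first $r$ rows of the RSK diagram of $X_{s+1}\cdots X_t$. Thus $V^0=0$, $V^r(s,t)=t-s$ for $r\ge m$, and $V^r$ is concave in $r$. By Greene's theorem \cite{Gr}, $V^r(s,t)$ is the largest size of a union of $r$ weakly increasing subsequences of $X_{s+1}\cdots X_t$. Equivalently, it is the largest size of a subword having no strictly decreasing subsequence of length $r+1$. Set
$$v^r(s,t)=V^r(s,t)-\frac{r(t-s)}m,\qquad \ell=v^1\ge0,\qquad g^r=2v^r-v^{r-1}-v^{r+1}.$$
We fix $1\le r\le m-1$, so that $g^r$ is the difference between rows $r$ and $r+1$. Given $s<s'<t<t'$, let $I=(s,s']$ and $J=(t,t']$, write $\ell(I)=\ell(s,s')$, and define
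\begin{equation}\label{delta}
\Delta(I,J)=V^r(s,t)+V^r(s',t')-V^r(s,t')-V^r(s',t).
\end{equation}
This quantity is unchanged if $V^r$ is replaced by $v^r$, and it is additive when either $I$ or $J$ is subdivided. We need three further properties.

\medskip
\noindent{\it An upper bound.} Take an optimal subword for $V^r(s',t)$ and add to it all the occurrences of $\alpha_1,\dots,\alpha_r$ in $I$. A strictly decreasing subsequence starting in $I$ has length at most $r$, so the enlarged subword competes for $V^r(s,t)$. Each of the other $m-r$ letters occurs at most $|I|/m+\ell(I)$ times in $I$, so at least $r|I|/m-(m-r)\ell(I)$ letters were added. Together with the subadditivity of $V^r$, this gives
\begin{equation}\label{left}
-(m-r)\ell(I)\le v^r(s,t)-v^r(s',t)\le v^r(s,s')\le r\ell(I).
\end{equation}
Adding instead the $r$ largest letters on the right gives
\begin{equation}\label{right}
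-(m-r)\ell(J)\le v^r(s',t')-v^r(s',t)\le v^r(t,t')\le r\ell(J).
\end{equation}
Now \eqref{left} also holds with $t'$ in place of $t$, and \eqref{right} with $s$ in place of $s'$. Subtracting, $\Delta(I,J)\le m\min(\ell(I),\ell(J))$.

\medskip
\noindent{\it The quadrangle inequality.} We recall why $\Delta\ge0$. Say that a family of nondecreasing maps $f_1,\dots,f_r$, with values in $\{1,\dots,m\}$, collects the position $k$ if $X_k=\alpha_{f_j(k)}$ for some $j$. Then $V^r$ is the largest number of positions collected by such a family, and sorting pointwise allows us to assume $f_1\le\dots\le f_r$. Let $(f_j)$ be optimal on $(s,t']$ and $(e_j)$ be optimal on $(s',t]$. Following $f_j$ on $I$ and then $f_j\vee e_j$ yields a family on $(s,t]$. Following $f_j\wedge e_j$ and then $f_j$ on $J$ yields a family on $(s',t']$.

Fix $k\in(s',t]$, and let $F(x)=\#\{j:f_j(k)\le x\}$ and $E(x)=\#\{j:e_j(k)\le x\}$. If $X_k=\alpha_x$, then $(f_j)$ collects $k$ exactly when $F$ jumps at $x$, and similarly for $(e_j)$. The counting functions of the new families are $F\wedge E$ and $F\vee E$. Both jump at $x$ if both $F$ and $E$ do. At least one jumps at $x$ if $F$ or $E$ does, because their sum is $F+E$. No position is therefore collected fewer times than before, and $\Delta(I,J)\ge0$.

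\medskip
\noindent{\it Strict inequality forces a small gap.} Consider the acyclic network with vertices $(k,i)$, $s\le k\le t'$, $1\le i\le m$, and arcs $(k,i)\to(k,i+1)$ and $(k-1,i)\to(k,i)$ of weight $0$ and infinite capacity. Whenever $X_k=\alpha_i$, add a second arc $(k-1,i)\to(k,i)$ of weight $1$ and capacity $1$. Decomposing flows into paths shows that $V^j(u,w)$ is the maximal weight of an integer flow of value $j$ from $(u,1)$ to $(w,m)$.

Put $A=(s,1)$, $A'=(s',1)$, $B=(t,m)$ and $B'=(t',m)$. Let $f$ and $f'$ be optimal flows of value $r$, from $A$ to $B$ and from $A'$ to $B'$ respectively. After reversing the arcs on which it is negative, $f-f'$ is a sum of cycles and of $2r$ paths from $\{A,B'\}$ to $\{A',B\}$, of which $r$ start at $B'$. Let $h$ be the sum of these $r$ paths, viewed as a signed function on the original arcs, and let $k$ be the number of them ending at $A'$. On each arc, $f-h$ and $f'+h$ lie between $f$ and $f'$. They are therefore feasible flows, and their net outflows are
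$$r(\delta_A-\delta_{B'})+k(\delta_{A'}-\delta_B)\qquad\mbox{and}\qquad(r-k)(\delta_{A'}-\delta_B),$$
respectively. Their weights add up to $V^r(s,t)+V^r(s',t')$.

If $k=0$, this total is at most $V^r(s,t')+V^r(s',t)$, and so $\Delta(I,J)=0$. Suppose that $k\ge1$. The flow $f-h$ consists of $r+k$ directed paths. Only the $r$ paths starting at $A$ can collect letters of $I$, and only the $r$ paths ending at $B'$ can collect letters of $J$. Hence, by concavity in the number of rows,
\begin{align*}
V^r(s,t)+V^r(s',t')&\le V^r(s,s')+V^{r+k}(s',t)+V^r(t,t')+V^{r-k}(s',t)\\
&\le V^r(s,s')+V^r(t,t')+2V^r(s',t)-g^r(s',t).
\end{align*}
The centerings cancel, and we get
\begin{align*}
g^r(s',t)&\le[v^r(s,s')+v^r(s',t)-v^r(s,t)]\\
&\qquad+[v^r(t,t')+v^r(s',t)-v^r(s',t')].
\end{align*}
By \eqref{left} and \eqref{right}, the brackets are at most $m\ell(I)$ and $m\ell(J)$. We have proved:

\begin{lemma}\label{lem1}
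For every word, every $1\le r\le m-1$, and all $s<s'<t<t'$,
\begin{equation}\label{comb1}
0\le\Delta(I,J)\le m\min(\ell(I),\ell(J)),
\end{equation}
and
\begin{equation}\label{comb2}
\Delta(I,J)=0\qquad\mbox{or}\qquad g^r(s',t)\le m(\ell(I)+\ell(J)).
\end{equation}
\end{lemma}

\section{Finite Stationary Alphabet}

Now let $(X_n)_{n\ge1}$ be strictly stationary, and let $LI_n=R^1_n\ge\dots\ge R^m_n$ be the row lengths for $X_1\cdots X_n$. Let $(a_n)$ be a positive sequence, regularly varying with index $H\in(0,1)$; for instance, $a_n=n^H$. We assume that
\begin{equation}\label{conv}
\left(\frac{R^1_n-n/m}{a_n},\dots,\frac{R^m_n-n/m}{a_n}\right)\Rightarrow(R^1_\infty,\dots,R^m_\infty),
\end{equation}
where the limit is not a.s.\ zero. Write
$$L=R^1_\infty,\qquad G_r=R^r_\infty-R^{r+1}_\infty,\qquad V^r_\infty=R^1_\infty+\dots+R^r_\infty,$$
and assume that $\bbe L<\infty$. The limiting rows are ordered and sum to zero, so $0<V^r_\infty\le rL$ unless they all vanish. Since $t^H$ is strictly concave,
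$$\kappa:=(2^{1+H}-3^H-1)\,\bbe V^r_\infty\in(0,\infty).$$
From now on, $c$ and $C$ denote positive constants which may change from line to line. They may depend on the laws at hand, but not on $\eps$, $x$ or $n$.

Fix an integer $N\ge1$, and consider the finitely many variables
$$v^i(sn,tn)/a_{Nn},\qquad 0\le s<t\le3N,\quad 1\le i\le m.$$
By stationarity and \eqref{conv} they are tight, so they converge jointly in law along a subsequence. In this section only, $v^i(s,t)$ denotes their limit, and $\ell$, $g^r$ and $\Delta$ are formed from these limits. For each $s<t$,
\begin{equation}\label{marg}
(v^i(s,t))_{1\le i\le m}\stackrel{\cal L}{=}\left(\frac{t-s}N\right)^H(V^i_\infty)_{1\le i\le m}.
\end{equation}
The relations \eqref{comb1} and \eqref{comb2} are homogeneous and define closed sets, so they hold a.s.\ in the limit. Expectations will only be taken after this passage to the limit, and so no uniform integrability is needed.

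Let $I_i=(i-1,i]$ and $J_j=(2N+j-1,2N+j]$, for $1\le i,j\le N$. By additivity and \eqref{marg},
\begin{equation}\label{total}
\bbe\sum_{i,j}\Delta(I_i,J_j)=\bbe\,\Delta((0,N],(2N,3N])=\kappa.
\end{equation}
Given $\eps>0$, call one of these $2N$ intervals {\it steep} if its value of $\ell$ exceeds $\eps/(2m)$. By \eqref{comb1}, all the terms involving a given $I_i$ add up to
$$\sum_j\Delta(I_i,J_j)=\Delta(I_i,(2N,3N])\le m\ell(I_i),$$
and likewise for a given $J_j$. If neither $I_i$ nor $J_j$ is steep, then $\Delta(I_i,J_j)\le\eps/2$, and by \eqref{comb2} this term vanishes unless $g^r(i,2N+j-1)\le\eps$. As all the terms are nonnegative,
$$\sum_{i,j}\Delta(I_i,J_j)\le m\sum_{I\ {\rm steep}}\ell(I)+\frac\eps2\sum_{i,j}{\bf 1}_{\{g^r(i,2N+j-1)\le\eps\}},$$
where the first sum runs over the steep intervals of both kinds. Each $\ell(I)$ has the law of $N^{-H}L$. Since $2N+j-1-i\ge N$, each $g^r(i,2N+j-1)$ has the law of $\lambda G_r$ for some $\lambda\ge1$. Taking expectations, we obtain, for all $N\ge1$ and $\eps>0$,
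\begin{equation}\label{master}
\kappa\le2mN^{1-H}\,\bbe\left[L;\,L>\frac{\eps N^H}{2m}\right]+\frac{\eps N^2}2\,\bbp(G_r\le\eps).
\end{equation}

Thus $\bbp(G_r\le\eps)\ge\kappa/(\eps N^2)$ as soon as the first term on the right is at most $\kappa/2$. We choose $N$ according to the tail of $L$, with $A$ a large constant and $\eps$ small.

If $L$ is bounded, the first term vanishes for $N=\lceil(A/\eps)^{1/H}\rceil$.

If $L$ is sub-Gaussian, that is, $\bbp(L>x)\le Ce^{-cx^2}$ for all $x>0$, take
$$N=\left\lceil\left(A\eps^{-1}\sqrt{\log(1/\eps)}\right)^{1/H}\right\rceil.$$
The expectation in \eqref{master} is then at most $C\eps^{cA^2}$, with $c$ independent of $A$. For $A$ large, the first term therefore tends to $0$ with $\eps$.

If $\bbe L^q<\infty$ for some $q>1/H$, then $\bbe[L;L>x]\le x^{1-q}\bbe L^q$, and the first term is at most $CN^{1-qH}\eps^{1-q}$. Here $N=\lceil A\eps^{-(q-1)/(qH-1)}\rceil$ suffices.

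With the notation
\begin{equation}\label{betaq}
\beta_q=\frac{2(q-1)}{qH-1}-2=\frac{2(1-H)}{H-1/q},
\end{equation}
these three choices give our lower bound.

\begin{theorem}\label{thm1}
Let $(X_n)_{n\ge1}$ be a stationary word on $m\ge2$ letters. Assume \eqref{conv}, with $(a_n)$ regularly varying of index $H\in(0,1)$ and a limit which is not a.s.\ zero. In each of the following cases, there is a $c>0$ such that, for all $1\le r\le m-1$ and all small enough $\eps>0$:
\begin{itemize}
\item[(i)] if $L$ is bounded, $\bbp(G_r\le\eps)\ge c\,\eps^{2/H-1}$;
\item[(ii)] if $L$ is sub-Gaussian, $\bbp(G_r\le\eps)\ge c\,\eps^{2/H-1}(\log(1/\eps))^{-1/H}$;
\item[(iii)] if $\bbe L^q<\infty$ with $q>1/H$, $\bbp(G_r\le\eps)\ge c\,\eps^{1+\beta_q}$.
\end{itemize}
\end{theorem}

For $\beta,\sigma>0$, the traceless $m\times m$ Gaussian $\beta$-ensemble of scale $\sigma$ is the law on $\{x_1\ge\dots\ge x_m,\ \sum_ix_i=0\}$ with density proportional to
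$$\prod_{i<j}(x_i-x_j)^\beta\,e^{-\sum_ix_i^2/(2\sigma^2)}.$$
The values $\beta=1,2,4$ give the spectra of the traceless GOE, GUE and GSE. Under this law, $x_1$ is sub-Gaussian and $\bbp(x_1-x_2\le\eps)\le C\eps^{1+\beta}$.

When $m=2$ we have $G_1=2L$, and more general matrices can be treated. Let $M$ be a non-zero, centered, traceless Gaussian Hermitian matrix, of any size and with any covariance, and let $d$ be the real dimension of its support. The trace condition gives $c\|M\|\le\lambda_{\max}(M)\le\|M\|$. Hence $\lambda_{\max}(M)$ is sub-Gaussian, and $\bbp(\lambda_{\max}(M)\le\eps)\le C\eps^d$. Comparing these two estimates with Theorem~\ref{thm1}(ii) yields:

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, if the limit is a traceless Gaussian $\beta$-ensemble, then $\beta\le2/H-2$. In particular, the GOE requires $H\le2/3$, the GUE requires $H\le1/2$, and the GSE requires $H\le1/3$. If $m=2$ and $L$ has the law of $\lambda_{\max}(M)$, with $M$ as above, then $d\le2/H-1$.
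\end{corollary}

The matrix of \cite{HL} has $d=3$ and $H=1/2$. Neither of these two numbers can be increased while keeping the other, whatever the stationary binary word.

\section{Binary Stationary Alphabet}

Let $m=2$. Let $Z_k=1$ if $X_k=\alpha_1$ and $Z_k=-1$ otherwise, and let $S_k=Z_1+\dots+Z_k$, with $S_0=0$. An increasing subsequence takes the letters $\alpha_1$ up to some time and the letters $\alpha_2$ afterwards, so that, as in \cite{HL},
\begin{equation}\label{pitman}
R^1_n-R^2_n=2LI_n-n=2\max_{0\le k\le n}S_k-S_n.
\end{equation}

Fix $0<H<1$. Call a process $(Y(t))_{t\in\bbr}$ {\it admissible} if it is continuous and $H$-self-similar, has stationary increments, and satisfies $\bbe\max_{[0,1]}|Y|<\infty$. Set
$$D(Y)=2\max_{0\le t\le1}Y(t)-Y(1).$$
Our examples are more easily described as admissible processes than as words, so we first explain how to pass from the former to the latter. This step is auxiliary, and belongs to the line of realization theorems for ergodic sums (see \cite{ThW}). The word will be {\it mixing} in the sense of ergodic theory, even if the increments of $Y$ are not ergodic. To achieve this, independent copies of $Y$ are used on successive, randomly delimited, ranges of scales.

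\medskip
\noindent{\it A stationary sequence with bounded values.} Let $t_j=e^{j^2}$, and choose $j_0$ so that $\sum_{j\ge j_0}t_j^{H-1}\le1/2$. To each level $j\ge j_0$ and each site $p\in\bbz$, attach the following objects, all independent: a flag, present with probability $1/t_{j+4}$; a copy $Y_{j,p}$ of $Y$; a variable $U_{j,p}$ uniform on $[0,1]$; and a variable $T_{j,p}$ whose logarithm is uniform on $[j^2,(j+1)^2]$. For $s\in\bbz$, let $p$ be the last site not exceeding $s$ which has a flag at level $j$, and put
$$T_j(s)=T_{j,p},\qquad W_j(s)=\left(T_{j+1}(s)^HU_{j,p}+Y_{j,p}(s-p)\right)\bmod T_{j+1}(s)^H.$$
Next, for $t\in\bbz$, let
\begin{equation}\label{infconv}
F_j(t)=\inf_{s\in\bbz}\Big(W_j(s)+\sum_{s\wedge t<u\le s\vee t}T_j(u)^{H-1}\Big).
\end{equation}
Taking $s=t$, and using the triangle inequality, we see that
\begin{equation}\label{band}
0\le F_j(t)\le T_{j+1}(t)^H,\qquad|F_j(t)-F_j(t-1)|\le T_j(t)^{H-1}.
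\end{equation}
Hence $F(t)=\sum_{j\ge j_0}(F_j(t)-F_j(0))$ has stationary increments, bounded by $1/2$ in absolute value. Let us show that, for the uniform norm on $[0,1]$,
\begin{equation}\label{fclt}
n^{-H}F([nt])\Rightarrow Y(t).
\end{equation}

Let $t_i\le n<t_{i+1}$, with $n$ large, and let $\lambda=e^{\sqrt i}$. With probability tending to one, the levels $i-1,i,i+1$ have no flag in $[-2t_{i+2},2t_{i+2}]$, and none of $T_{i-1}(0),T_i(0),T_{i+1}(0)$ lies in $(n/\lambda,\lambda n)$. Indeed, the two exceptional probabilities are $O(t_{i+2}/t_{i+3})$ and $O(i^{-1/2})$. Condition on all the flags and all the $T_{j,p}$, and assume that this event occurs. There is then a $J\in\{i-1,i\}$ with
$$T:=T_J(0)\le n/\lambda,\qquad T':=T_{J+1}(0)\ge\lambda n,$$
and $T_J$, $T_{J+1}$ are constant on $[-2t_{i+2},2t_{i+2}]$. By \eqref{band} and the rapid growth of $(t_j)$, the levels $j<J$ contribute at most $CT^H\le C\lambda^{-H}n^H$ to $F$ on $[0,n]$. The levels $j>J$ contribute at most $Cn(T')^{H-1}\le C\lambda^{H-1}n^H$. Both contributions are $o(n^H)$.

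For the level $J$, put $M=(T')^H$ and $\rho=n+\lceil MT^{1-H}\rceil$. Then $\rho\le2t_{i+2}$, and $\rho/T'\le2/\lambda+\lambda^{-2(1-H)}\to0$. For $0\le t\le n$, the infimum in \eqref{infconv} may be restricted to $|s|\le\rho$, since the sum is at least $M$ elsewhere. On that range,
$$W_J(s)=(MU+Y'(s))\bmod M,$$
where $Y'(s)=Y_{J,p}(s-p)-Y_{J,p}(-p)$ is a copy of $Y$, and $U$ is uniform on $[0,1]$ and independent of $Y'$. The reduction modulo $M$ has an effect on $[-\rho,\rho]$ with probability at most $2(\rho/T')^H\bbe\max_{[-1,1]}|Y|$, which tends to $0$. When it has none, the copy $Y''(u)=n^{-H}Y'(nu)$ of $Y$ satisfies, for $0\le t\le n$,
$$0\le\frac{MU+Y'(t)-F_J(t)}{n^H}\le\sup_{u\in[0,1],\,w\in\bbr}\left(Y''(u)-Y''(w)-\lambda^{1-H}|u-w|\right).$$
By the ergodic theorem applied to its oscillations on unit intervals, $Y$ grows at most linearly. Since it is also continuous, the supremum tends to $0$ in probability as $\lambda\to\infty$. All these estimates are uniform in the conditioning, and \eqref{fclt} follows.

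\medskip
\noindent{\it Rounding to two letters.} Let $(\xi_l)_{l\in\bbz}$ be iid uniform on $[-1,1]$, and let $\Phi_0$ be uniform on $[0,1)$, these being independent of each other and of all the above. Put $c_l=1/(4\sqrt{l+1})$ for $l\ge0$, and $c_l=0$ for $l<0$. Define
$$Q(k)=\sum_l(c_{k-l}-c_{-l})\xi_l,\qquad\Phi_k=\Phi_0+\frac{k+F(k)+Q(k)}2.$$
Since $|Q(k)-Q(k-1)|\le2c_0=1/2$, we have $0\le\Phi_k-\Phi_{k-1}\le1$. Therefore
$$Z_k=2([\Phi_k]-[\Phi_{k-1}])-1\in\{-1,1\},\qquad|S_k-F(k)-Q(k)|\le2.$$
The squares of the coefficients of $Q(k)$ sum to at most $2\sum_{0\le l<k}c_l^2=O(\log(k+1))$. Hoeffding's inequality then shows that $n^{-H}\max_{k\le n}|Q(k)|\to0$ in probability, so that \eqref{fclt} also holds for $S$.

Consider the map which shifts the iid variables attached to the sites, the $\xi_l$ included, and replaces $\Phi_0$ by $\Phi_1\bmod1$. It preserves the probability and it shifts $(Z_k)$, which is thus stationary. To prove that this map is mixing, it is enough to consider
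$$\bbe\left[u\,u'_k\,e^{2\pi i(a\Phi_0+a'\Phi_k)}\right],\qquad a,a'\in\bbz,$$
where $u$ and $u'$ are bounded functions of the sites in some $[-l_0,l_0]$, and $u'_k$ is $u'$ shifted by $k$. If $a'=0$, the expectation factorizes for $k>2l_0$. If $a'\ne0$, integrating first over the $\xi_l$ with $l_0<l<k-l_0$ bounds its modulus by
$$C\prod_{l_0<l<k-l_0}\left|\frac{\sin(\pi a'c_{k-l})}{\pi a'c_{k-l}}\right|.$$
This tends to $0$, as required, because $c_l\to0$ and $\sum_lc_l^2=\infty$. By \eqref{pitman} and the Continuous Mapping Theorem, we have shown:

\begin{lemma}\label{lem2}
For every admissible $Y$, there is a stationary mixing binary word such that $(2LI_n-n)/n^H\Rightarrow D(Y)$.
\end{lemma}

Now take $H=1/2$. The gap of the traceless $2\times2$ Gaussian $\beta$-ensemble of scale $\sigma$ has the law of $\sqrt2\sigma\chi_{\beta+1}$. For a two-sided standard Brownian motion $B$, Pitman's theorem \cite{Pi} gives $D(B)\stackrel{\cal L}{=}\chi_3$. For $0<\beta<2$, let $\Theta$ be independent of $B$ and have the Beta law with parameters $(\beta+1)/2$ and $(2-\beta)/2$; for $\beta=2$, let $\Theta=1$. The Beta-Gamma identity reads $\Theta\chi_3^2\stackrel{\cal L}{=}\chi^2_{\beta+1}$. Hence the admissible process $Y=\sigma\sqrt{2\Theta}\,B$ has the required $D(Y)$. Lemma~\ref{lem2} and Corollary~\ref{cor1} now give the announced characterization.

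\begin{theorem}\label{thm2}
Let $\beta,\sigma>0$. There is a stationary binary word for which
$$\left(\frac{R^1_n-n/2}{\sqrt n},\frac{R^2_n-n/2}{\sqrt n}\right)$$
converges in law to the traceless $2\times2$ Gaussian $\beta$-ensemble of scale $\sigma$ if and only if $\beta\le2$. The word can then be chosen mixing.
\end{theorem}

\section{Extremal Binary Words}

It remains to show that Theorem~\ref{thm1} is sharp. Its proof suggests how: the path should climb as steeply as the tail assumption allows, and it should spend the rest of its time far from the levels being climbed. We obtain such a path from a substitution rule. This is a variant of the classical constructions of self-affine functions, whose use for building self-similar processes with stationary increments can be found in \cite{Ka}.

\medskip
\noindent{\it The construction.} Fix $0<H<1$ and an even integer $N$ with $N^H\ge4$. Let $b$ and $(b_j)_{j\ge0}$ be even integers with $2\le b_j\le b\le N-4$, and set
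$$K_0=1,\qquad K_{j+1}=K_jN^H/b_j,\qquad p=(b+2)/N<1.$$
These parameters will be chosen at the end. For now, we assume that $\sum_jK_jp^j<\infty$, and that $K_j\ge k_j$ for a nondecreasing sequence $(k_j)$ with $k_0=1$.

For each $n\in\bbz$, partition $\bbr$ into {\it cells} of level $n$ and length $N^{-n}$, each cell being the union of $N$ children of level $n+1$. Choose these nested partitions at random, so that the ranks, within their parents, of the cells containing $0$ are iid uniform on $\{1,\dots,N\}$. Each partition is then a uniformly shifted lattice. The law of the whole system is invariant under translations and, up to a shift of the levels, under dilation by $N$.

Every cell receives an {\it age} $j\ge0$ and a sign. From left to right, the children of a cell of age $j$ and sign $\epsilon$ are as follows:
$$\begin{array}{l|cccccc}
\mbox{number}&b_j/2&1&(N-b_j-2)/2&(N-b_j-2)/2&1&b_j/2\\ \hline
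\mbox{age}&j+1&j+1&0&0&j+1&j+1\\
\mbox{sign}&\epsilon&+&+&-&-&\epsilon
\end{array}$$
A child of rank $N/2$ has age $0$ and sign $+$, whatever its parent. Almost surely every cell has infinitely many ancestors of that rank, so the rule determines all the labels uniquely. If a cell has age at least $j$, then its rank and those of its $j-1$ nearest ancestors are among the first $b/2+1$ or the last $b/2+1$. Thus the age $\tau$ of the level $0$ cell containing a given point satisfies
\begin{equation}\label{age}
\bbp(\tau\ge j)\le p^j,\qquad\mbox{and so}\qquad\bbe K_\tau<\infty.
\end{equation}

The {\it height} of a cell of level $n$ and age $j$ is $y=K_jN^{-nH}$. Its children of age $j+1$ have height $y/b_j$, so the signed heights of its children add up to its own signed height. We can therefore define a function $\varphi$ on the endpoints of the cells, up to an additive constant, by letting its increment across each cell be the signed height. Inside a level $0$ cell of height $K$, the heights at level $n$ are at most $K2^{-n}$, by induction. The polygonal interpolations of levels $n$ and $n+1$ differ there by at most $NK2^{-n-1}$. Hence $\varphi$ extends continuously to $\bbr$, and its oscillation on that cell is at most $3NK$. We normalize it by $\varphi(0)=0$.

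By the table, the value of $\varphi$ at an endpoint of a child is never below both endpoint values of the parent. By induction and continuity,
\begin{equation}\label{minprop}
\mbox{the minimum of $\varphi$ on any cell is attained at an endpoint.}
\end{equation}

The process $\varphi$ has stationary increments, and $\varphi(N\,\cdot)\stackrel{\cal L}{=}N^H\varphi$. Let $U$ be uniform on $[0,1]$ and independent of $\varphi$, and let
$$Y(t)=-N^{-HU}\varphi(N^Ut).$$
The law of $N^{-Hw}\varphi(N^w\cdot)$ is periodic in $w$ with period one, so $Y$ is $H$-self-similar, and it has stationary increments. The interval $[0,N]$ is covered by the level $0$ cells containing $0,1,\dots,N$. The oscillation bound and \eqref{age} then show that $Y$ is admissible, and that
\begin{equation}\label{tail}
\bbp(D(Y)>x)\le(N+1)\,\bbp(K_\tau>cx).
\end{equation}
Moreover, $D(Y)=N^{-HU}d(0,N^U)$, where
$$d(s,t)=\varphi(s)+\varphi(t)-2\min_{[s,t]}\varphi.$$

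\medskip
\noindent{\it Exposed points.} Let $0<\eps<1$, and let $I$ be a level $0$ cell, of age $j$ and height $K_I=K_j$. Call $s\in I$ {\it exposed} if $\varphi\ge\varphi(s)-\eps$ on all of $I$ to the left of $s$, or on all of $I$ to the right of $s$. Let $E_I$ be the set of exposed points, and let
$$\nu=\nu(\eps)=\min\{n\ge0:k_nN^{-nH}\le\eps\}.$$
We claim that, with $|\cdot|$ denoting Lebesgue measure,
\begin{equation}\label{exposed}
|E_I|\le\frac{3K_I}\eps N^{1-\nu},\qquad\sup_{x\in\bbr}\big|\{t\in E_I:|\varphi(t)-x|\le\eps\}\big|\le12N^{1-\nu}.
\end{equation}

To prove this, put $y_l=K_{j+l}N^{-lH}$, which decreases from $K_I\ge1$ to $0$, and let $n$ be the last index with $y_n>\eps$. Since $k_{n+1}N^{-(n+1)H}\le y_{n+1}\le\eps$, we have $n\ge\nu-1$.

The {\it trunk cells} are $I$ and the descendants of $I$ obtained by using only the first and last columns of the table. There are $K_I/y_n$ trunk cells of level $n$. They all have height $y_n$ and the sign of $I$. The rest of $I$ consists of {\it branches}, a branch being the union of the four middle columns in a trunk cell of some level $i<n$. The function $\varphi$ takes the same value, which we call the {\it root}, at the two ends of a branch. Each branch is immediately preceded and followed by a trunk cell of level $n$. Consequently, the endpoint values of these trunk cells run monotonically through an arithmetic progression of step $y_n$, and the roots are distinct terms of this progression.

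At an exposed point of a branch with root $z$, we must have $\varphi\le z+\eps$. The branch begins with a positive cell and ends with a negative cell, both of level $i+1$ and height $y_{i+1}$. Between these two cells, $\varphi\ge z+y_{i+1}>z+\eps$, by \eqref{minprop}. If $i+1<n$, then on the initial positive cell, outside its first child, we have likewise $\varphi\ge z+y_{i+2}>z+\eps$. This first child is again positive, so the argument can be repeated down to level $n$. The right end is symmetric. The exposed points of the branch thus lie in its first and last cells of level $n$, both of height $y_n$ and with minimum $z$.

Hence $E_I$ is covered by at most $3K_I/y_n$ cells of length $N^{-n}$, which proves the first bound in \eqref{exposed}. The minima of $\varphi$ on these cells belong to a progression of step $y_n$, and each value is taken at most three times. An exposed point $t$ of such a cell, with minimum $z$, satisfies $z\le\varphi(t)\le z+y_n+\eps$. The condition $|\varphi(t)-x|\le\eps$ then confines $z$ to an interval of length $y_n+3\eps<4y_n$. At most twelve cells qualify, and \eqref{exposed} is proved.

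\medskip
\noindent{\it The small gap probability.} The density of $N^U$ is at most $1$ on $[1,N]$. By the stationarity of the increments of $\varphi$,
\begin{align*}
\bbp(D(Y)\le N^{-H}\eps)&\le\int_1^N\bbp(d(0,u)\le\eps)\,du\\
&=\bbe\,\big|\{(s,t):0\le s\le1,\ 1<t-s\le N,\ d(s,t)\le\eps\}\big|.
\end{align*}
In such a pair, $s$ and $t$ lie in distinct level $0$ cells $I$ and $J$. There are two choices for $I$, namely the cells containing $0$ and $1$, and at most $N+2$ for $J$. The inequality $d(s,t)\le\eps$ implies that $s\in E_I$, that $t\in E_J$, and that $|\varphi(s)-\varphi(t)|\le\eps$. Apply the second bound of \eqref{exposed} to $t$, then the first one to $s$, and use \eqref{age}. This gives
\begin{equation}\label{small}
\bbp(D(Y)\le N^{-H}\eps)\le C\eps^{-1}N^{-2\nu(\eps)}.
\end{equation}

\medskip
\noindent{\it The choice of parameters.} First let $k_j=1$ for all $j$, or else $k_j=\sqrt{j+1}$. Take $N$ even with $N^H\ge4$ and $2N^H\le N-4$. We select $b_j$ inductively, so that $k_j\le K_j\le2k_j$. If this holds at rank $j$, then $w=K_jN^H/k_{j+1}$ lies in $[2,2N^H]$. Let $b_j$ be the largest even integer not exceeding $w$. Then $w/2\le b_j\le w$, and so $K_{j+1}=k_{j+1}w/b_j\in[k_{j+1},2k_{j+1}]$. Our assumptions hold with $b=\max_jb_j$.

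When $k_j=1$, $D(Y)$ is bounded, by \eqref{tail}, and $N^{-2\nu}\le\eps^{2/H}$.

When $k_j=\sqrt{j+1}$, $D(Y)$ is sub-Gaussian, by \eqref{age} and \eqref{tail}. Moreover, $N^{-\nu H}\le\eps/\sqrt{\nu+1}$. This implies that $\nu\ge c\log(1/\eps)$, and then that
$$N^{-2\nu}\le C\eps^{2/H}(\log(1/\eps))^{-1/H}.$$

Finally, let $q>1/H$ and $0<\beta<\beta_q$. The number $h_q=(qH-1)/(q-1)$ lies in $(0,H)$, and it satisfies $2/h_q-2=\beta_q$ and $(1-h_q)/(H-h_q)=q$. For $h\in(h_q,H)$ close enough to $h_q$, we therefore have
$$\frac2h-2>\beta,\qquad\frac{1-h}{H-h}>q.$$
Take $b_j=b=2[N^h/2]$ and $k_j=K_j=(N^H/b)^j$. As $N\to\infty$,
$$p\,(N^H/b)^q\sim N^{q(H-h)-(1-h)}\to0.$$
For $N$ even and large, our assumptions thus hold, and $\sum_jK_j^qp^j<\infty$. By \eqref{age} and \eqref{tail}, $\bbe D(Y)^q<\infty$. Also $N^{-h\nu}\le b^{-\nu}\le\eps$, so the right-hand side of \eqref{small} is at most $C\eps^{2/h-1}\le C\eps^{1+\beta}$.

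Inserting these estimates in \eqref{small} and applying Lemma~\ref{lem2}, for which $G_1=2L$ has the law of $D(Y)$, we arrive at:

\begin{theorem}\label{thm3}
Let $0<H<1$. For each of the following properties, there is a stationary mixing binary word which satisfies \eqref{conv} with $a_n=n^H$, and whose limit has that property for all small enough $\eps>0$:
\begin{itemize}
\item[(i)] $L$ is bounded, and $\bbp(G_1\le\eps)\le C\eps^{2/H-1}$;
\item[(ii)] $L$ is sub-Gaussian, and $\bbp(G_1\le\eps)\le C\eps^{2/H-1}(\log(1/\eps))^{-1/H}$;
\item[(iii)] $\bbe L^q<\infty$, and $\bbp(G_1\le\eps)\le C\eps^{1+\beta}$, where $q>1/H$ and $0<\beta<\beta_q$ are given.
\end{itemize}
Hence, already for two letters, the bounds (i) and (ii) of Theorem~\ref{thm1} are attained up to constants, and the exponent in (iii) cannot be lowered.
\end{theorem}

\begin{Rem}
For $\beta<2$, the word of Theorem~\ref{thm2} cannot be strongly mixing in the sense of Rosenblatt. More generally, if a stationary binary word is strongly mixing, satisfies \eqref{conv} with $a_n=\sqrt n$, and has $\bbe L^2<\infty$, then $L$ has the law of a multiple of $\chi_3$, as in \cite{HL}.

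The argument is the classical one for sums. Along a subsequence, the variables $S_{[nt]}/\sqrt n$ and $2\ell([ns],[nt])/\sqrt n$, indexed by dyadic times, converge jointly to limits $S(t)$ and $\gamma(s,t)\stackrel{\cal L}{=}2\sqrt{t-s}\,L$. By \eqref{pitman}, $|S(t)-S(s)|\le\gamma(s,t)$. Thus $S$ is continuous in probability and, by strong mixing, extends to a L\'evy process. Let $\gamma_j$ be the maximum of $\gamma$ over the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$. Since $\bbe L^2<\infty$, $\gamma_j\to0$ in probability. Hence $S$ has no jumps, and it has no drift because $S(t)/\sqrt t$ is tight. It is therefore a multiple of a Brownian motion. Finally, \eqref{pitman} shows that $\gamma(0,1)$ is within $2\gamma_j$ of $2\max_{0\le i\le2^j}S(i2^{-j})-S(1)$, so that $\gamma(0,1)=D(S)$, and Pitman's theorem applies.
\end{Rem}

\begin{Rem}
Theorem~\ref{thm3} prescribes tails and small gap probabilities, but not exact laws. For $H\ne1/2$, we do not know whether every $2\times2$ ensemble allowed by Corollary~\ref{cor1} occurs, for instance the GOE at the scale $n^{2/3}$ or the GSE at the scale $n^{1/3}$. Nor do we know whether $\beta=\beta_q$ can be reached in Theorem~\ref{thm3}(iii).
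\end{Rem}

\end{document}
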